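\documentclass[a4paper,aps,11pt,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\atanh}{\operatorname{atanh}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\JR}{J^{\mathrm R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A rational formula for solving the inverse Ising problem beyond the Bethe approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The independent-pair, TAP, Bethe and Sessak--Monasson formulas infer an Ising coupling from at most four numbers: two magnetizations, one correlation and one entry of the inverse correlation matrix. I ask when these numbers actually determine the coupling. In the first part of this work I give a formula for $e^{4J_{ij}}$ that is rational in the data. It is exact whenever $i$ and $j$ are joined by at most two disjoint paths, the fields being counted as couplings to one extra spin. This covers trees in arbitrary fields, and rings and cactus graphs in zero field. Conversely, if any function of the four numbers recovers the coupling of an edge for all parameters on a given graph (in zero field, or in arbitrary fields), then this formula does. In zero field and at weak coupling, its error on an edge whose shortest loop has length $\ell$ is of order at least $2\ell-1$, against $\ell+1$ for the Bethe formula. In the second part I consider zero-field ferromagnets on locally tree-like graphs of bounded degree, with couplings bounded above and below. There the formula, truncated at any fixed upper bound on the couplings, is asymptotically exact in mean square at every temperature. This includes the ordered phase on regular graphs, where the Bethe formula is biased, and requires no clustering of the samples.
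\end{abstract}

\maketitle

Mean-field formulas for the inverse Ising problem are popular because they cost a single matrix inversion \cite{KR}. The one obtained from the Bethe approximation (BA) and linear response \cite{WT} was put in closed form by Ricci-Tersenghi \cite{RT} and by Nguyen and Berg \cite{NB1}. It is exact on trees, and it was the best general-purpose method in the comparison of Ref.~\onlinecite{RT}.

The four formulas compared there have something in common. Each computes $J_{ij}$ from the magnetizations $m_i,m_j$, the correlation $C_{ij}$ and the entry $(C^{-1})_{ij}$. I call any function of these four numbers a \emph{pair formula}. The independent-pair formula ignores $(C^{-1})_{ij}$, TAP and BA ignore $C_{ij}$, and the Sessak--Monasson (SM) formula \cite{SM} adds together terms of the two kinds. How far can a pair formula go? In particular, are loops and spontaneous magnetization obstacles for all pair formulas, or only for the known ones?

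Several improvements have been proposed since. The plaquette formula of Ref.~\onlinecite{RRT} sums over a third spin, so it is not a pair formula; on the complete graph its high-temperature error is of higher order than that of the formula below. Density consistency \cite{DC} reduces to SM in zero field, and Ref.~\onlinecite{Sano} uses a tree-reweighted free energy. In the ordered phase the usual remedy is to cluster the samples into states before applying a mean-field formula \cite{NB2,DRT}. Methods that use the full samples work at any temperature on graphs of bounded degree \cite{VMLC}. Here, as in Ref.~\onlinecite{RT}, the input consists of the first two moments only.

In this work I show that a single loop in zero field is no obstacle, and neither is ferromagnetic order on a tree-like graph. The obstacle is the presence of three disjoint paths between the two spins. The formula that reaches this limit comes from eliminating the square root between two equations of Ref.~\onlinecite{RT}. On a tree this elimination gives nothing new. The point is that the resulting relation remains true in cases where the two equations separately fail.

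The closest exact results I know concern the zeros of the inverse correlation matrix on trees \cite{LW}, and zero-field Ising models on cycles \cite{MW}, whose conditional expectations are linear. The same linearity is used below. For the ordered phase I build on the local analysis of ferromagnets on tree-like graphs \cite{DM,MMS,BD}.

\section{The model and the inference formulas}
\label{sec:model}

Consider spins $s_i=\pm1$ with distribution
\begin{equation}
P(s_1,\dots,s_N)=\frac1Z\exp\Big[\sum_{i<j}J_{ij}s_is_j+\sum_ih_is_i\Big],
\end{equation}
where the temperature is included in the finite real parameters. Write
\[
t_{ij}=\tanh J_{ij},\quad m_i=\langle s_i\rangle,\quad S_{ij}=\langle s_is_j\rangle,\quad C_{ij}=S_{ij}-m_im_j,\quad K=C^{-1}.
\]
A pair formula is then any function of $(m_i,m_j,S_{ij},K_{ij})$. No regularity is required of it.

Under the BA, Ref.~\onlinecite{RT} gives
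\[
S_{ij}=\frac{1+t_{ij}^2-\sqrt{D_{ij}}}{2t_{ij}},\qquad K_{ij}=-\frac{t_{ij}}{\sqrt{D_{ij}}},
\]
with $D_{ij}=(1-t_{ij}^2)^2-4t_{ij}(m_i-t_{ij}m_j)(m_j-t_{ij}m_i)$. The Bethe formula solves the second equation for $t_{ij}$. In zero field it reads $\sinh 2J^{\rm BA}_{ij}=-2K_{ij}$.

Eliminating $D_{ij}$ instead gives $\coth 2J_{ij}=S_{ij}-1/(2K_{ij})$, in which the magnetizations no longer appear. This suggests the \emph{rational formula}
\begin{equation}
\boxed{\;\JR_{ij}=\frac14\ln\frac{1-2K_{ij}(1+S_{ij})}{1+2K_{ij}(1-S_{ij})}=\frac12\atanh\frac{-2K_{ij}}{1-2K_{ij}S_{ij}}\;}
\label{eq:R}
\end{equation}
It is defined when the numerator and the denominator in the logarithm are positive. They cannot both be non-positive, since a convex combination of them equals $1$. Hence $\JR_{ij}=J_{ij}$ is equivalent to
\begin{equation}
-K_{ij}=g(J_{ij}),\qquad g(x)\equiv\frac{\sinh 2x}{2(\cosh 2x-S_{ij}\sinh 2x)} .
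\label{eq:g}
\end{equation}

To treat fields and couplings together, take an independent uniform spin $\sigma_0$ and put $\sigma_i=\sigma_0s_i$. The spins $\sigma_0,\dots,\sigma_N$ form a zero-field model with $J_{0i}=h_i$. Its matrix $\Sigma_{xy}=\langle\sigma_x\sigma_y\rangle$ has $\Sigma_{0i}=m_i$ and $\Sigma_{ij}=S_{ij}$. By the Schur complement formula, $(\Sigma^{-1})_{ij}=K_{ij}$ for $i,j\ge1$.

Let $G^+$ be the graph of the non-zero couplings of this model. Paths from $i$ to $j$ are called \emph{disjoint} if they share only their endpoints. The edge $ij$, when present, counts as one path.

\section{Exact inference with at most two disjoint paths}
\label{sec:exact}

\begin{theorem}\label{thm:exact}
Let $i,j\ge1$ be joined by at most two disjoint paths in $G^+$. Then $\JR_{ij}$ is defined and equals $J_{ij}$.
\end{theorem}

The couplings may have any sign and size, and the rest of the graph may be dense and frustrated. The hypothesis holds for all pairs on a tree with arbitrary fields, since only one path can use the vertex $0$. In zero field it holds for all pairs on a cactus graph, that is, a graph in which each edge lies on at most one loop. In these cases Eq.~(\ref{eq:R}) returns the graph together with the couplings.

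\subsection{Reduction to three spins}

For a set of vertices $U$, let $K^U$ be the inverse of the submatrix of $\Sigma$ indexed by $U$, padded with zeros.

\begin{lemma}\label{lem:cut}
Let $W=U\cap V$ have at most two elements, and let $\sigma_{U\setminus W}$ and $\sigma_{V\setminus W}$ be independent given $\sigma_W$. Then $K^{U\cup V}=K^U+K^V-K^W$.
\end{lemma}

\begin{proof}
Let $\Pi_U$ be the orthogonal projection in $L^2$ onto the span of the spins in $U$. For $x\in U$ we have $\E[\sigma_x|\sigma_V]=\E[\sigma_x|\sigma_W]$. By flip symmetry this is an odd function of at most two spins. It is therefore linear, and equals $\Pi_W\sigma_x$. So $\sigma_x-\Pi_W\sigma_x$ is orthogonal to the spins in $V$, which gives $\Pi_{U\cup V}=\Pi_U-\Pi_W+\Pi_V$. For a function $f$ with $b_x=\langle f\sigma_x\rangle$ one has $\langle f\,\Pi_Uf\rangle=b^TK^Ub$. The vector $b$ is arbitrary, so the claim follows.
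\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
If $i$ and $j$ are not adjacent, Menger's theorem gives a set of at most two vertices separating them. By Lemma \ref{lem:cut}, $K_{ij}=0$, and so $\JR_{ij}=0$.

If they are adjacent, delete the edge $ij$. By Menger's theorem some vertex $c\ne i,j$ meets all the remaining paths from $i$ to $j$ (take $c=0$ if there is no such path). Delete $c$ too, let $X$ be the component of $i$, and let $Y$ be the set of the other remaining vertices. In $G^+$ the only edge between $X$ and $Y$ is $ij$.

Apply Lemma \ref{lem:cut} to $X\cup\{c\}$ and $Y\cup\{i,c\}$, and then to $Y\cup\{c\}$ and $\{i,j,c\}$. This gives $K_{ij}=K^{\{i,j,c\}}_{ij}$. Summing over the other spins produces only a function of $(\sigma_i,\sigma_c)$ and a function of $(\sigma_j,\sigma_c)$. Hence $x=\sigma_i\sigma_c$ and $y=\sigma_j\sigma_c$ have a law of the form $\pi_{xy}=e^{J_{ij}xy}\psi(x)\psi'(y)$. Put
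\[
a=\pi_{++}\pi_{--},\qquad b=\pi_{+-}\pi_{-+},\qquad p_\pm=\tfrac12(1\pm S_{ij}),
\]
so that $a/b=e^{4J_{ij}}$.

The correlation matrix of the three spins is $\sum_{x,y}\pi_{xy}vv^T$ with $v=(x,y,1)^T$. Any three of these four vectors have determinant $\pm4$. By the Cauchy--Binet formula the matrix has determinant $16q$, where $q=ap_-+bp_+$ is the sum of the products of three distinct $\pi$'s. Its $ij$ cofactor is $-(\langle xy\rangle-\langle x\rangle\langle y\rangle)=-4(a-b)$. Therefore $K_{ij}=-(a-b)/4q$, and
\[
1-4p_+K_{ij}=a/q,\qquad 1+4p_-K_{ij}=b/q .
\]
These are the numerator and the denominator in Eq.~(\ref{eq:R}).
\end{proof}

\subsection{The error due to a third path}

Write $S_{ij}=\tanh I$. The function in Eq.~(\ref{eq:g}) becomes
\begin{equation}
g(x)=\frac{\cosh I\,\sinh 2x}{2\cosh(2x-I)}=\frac{\cosh^2I}{2}\big[\tanh(2x-I)+\tanh I\big].
\label{eq:g2}
\end{equation}
In particular $g(x)+g(I-x)=g(I)=S_{ij}/(1-S_{ij}^2)$.

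\begin{lemma}\label{lem:theta}
Suppose the edges of $G^+$ form three disjoint paths from $i$ to $j$. Let $\tanh x_n$ be the product of the $\tanh J_e$ along the $n$-th path. Then $I=x_1+x_2+x_3$ and
\begin{equation}
-K_{ij}-g(J_{ij})=\frac{\cosh I}{2}\prod_{n=1}^3\frac{\sinh 2x_n}{\cosh(I-2x_n)}\ne0 .
\label{eq:theta}
\end{equation}
\end{lemma}

\begin{proof}
Summing over the interior of path $n$ replaces it by a coupling $x_n$, which gives the value of $I$. Let $U_n$ be the vertex set of path $n$ and let $W=\{i,j\}$. By Lemma \ref{lem:cut}, $K_{ij}=\sum_nK^{U_n}_{ij}-2K^W_{ij}$, and $-K_{ij}^W=g(I)$.

If path $n$ has interior vertices, the marginal on $U_n$ is a ring with coupling $I-x_n$ on $ij$. Theorem \ref{thm:exact} then gives $-K^{U_n}_{ij}=g(I)-g(x_n)$. If path $n$ is the edge $ij$, then $U_n=W$ and $x_n=J_{ij}$. Whether or not this edge is present, we obtain
\[
-K_{ij}-g(J_{ij})=g(I)-\sum_ng(x_n)=\frac{\cosh^2I}{2}\Big[\sum_n\tanh(I-2x_n)-\tanh I\Big].
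\]
To conclude, apply with $p,q,r$ equal to the three numbers $I-2x_n$ the identity
\[
\tanh p+\tanh q+\tanh r-\tanh(p+q+r)=\frac{\sinh(p+q)\sinh(q+r)\sinh(r+p)}{\cosh p\,\cosh q\,\cosh r\,\cosh(p+q+r)} .\qedhere
\]
\end{proof}

\section{Limits of any pair formula}
\label{sec:limits}

The failure in Lemma \ref{lem:theta} cannot be repaired by a better choice of function. The following holds even if the pair formula is designed for one known edge of one known graph.

\begin{theorem}\label{thm:limit}
Let $ij$ be an edge of a graph $G$, and let the couplings on the edges of $G$ range over all real numbers.
\begin{itemize}
\item[(a)] In zero field, some pair formula always returns $J_{ij}$ if and only if $G$ has no three disjoint paths from $i$ to $j$.
\item[(b)] With arbitrary fields, some pair formula always returns $J_{ij}$ if and only if $ij$ lies on no loop of $G$.
\end{itemize}
In both cases, if such a formula exists then $\JR_{ij}$ is one.
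\end{theorem}

\begin{proof}
Sufficiency and the last statement follow from Theorem \ref{thm:exact}. Suppose now that the condition on $G$ fails and that a pair formula $F$ is always exact. There is a path from $i$ to $j$ other than the edge $ij$. Let $c$ be the neighbor of $i$ on it. As a base model, put non-zero couplings on the part of the path from $c$ to $j$, and set all other parameters to zero. Let $t\ne0$ be the correlation between $s_c$ and $s_j$.

Now vary $J_{ij}$ and $J_{ic}$, and in case (b) also $h_i$ and $h_c$. In this subfamily $j$ has at most two neighbors in $G^+$, so $\JR_{ij}$ is exact. In zero field we have $S_{ij}=\tanh[J_{ij}+\atanh(t\,t_{ic})]$ and $K_{ij}=-g(J_{ij})$. At the base model, therefore,
\[
\frac{\partial(S_{ij},K_{ij})}{\partial(J_{ij},J_{ic})}=\begin{pmatrix}1&t\\-1&0\end{pmatrix},\qquad
\frac{\partial(m_i,m_j)}{\partial(h_i,h_c)}=\begin{pmatrix}1&0\\0&t\end{pmatrix},\qquad
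\frac{\partial(m_i,m_j)}{\partial(J_{ij},J_{ic})}=0 .
\]
By the inverse function theorem, the data of the subfamily cover a neighborhood of the base data. This is a neighborhood in the plane $m_i=m_j=0$ in case (a), and in $\mathbb R^4$ in case (b). On it $F$ must coincide with $\JR_{ij}$.

It follows that $\JR_{ij}$ is exact for \emph{every} model of the full family close to the base model. Both sides of Eq.~(\ref{eq:g}) are real analytic in the parameters, so Eq.~(\ref{eq:g}) holds on the whole family. But the family contains a model made of three disjoint paths from $i$ to $j$. In case (b) these are the edge, the path through $c$, and the path through $0$. This contradicts Lemma \ref{lem:theta}.
\end{proof}

Ref.~\onlinecite{RT} shows that the TAP and Bethe formulas can lose their solution on a frustrated triangle in a field. Part (b) complements this: no pair formula at all is exact on every three-spin model with fields.

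In zero field Eq.~(\ref{eq:R}) is also unique. Take any values $(S_{ij},K_{ij})$ at which it is defined, with $|S_{ij}|<1$. They are the data of a triangle with $J_{ij}=\JR_{ij}$ and $t_{ic}t_{cj}=\tanh(I-J_{ij})$. So every pair formula that is exact on zero-field triangles takes the value $\JR_{ij}$ there.

\section{The error at high temperature}
\label{sec:high}

Let $\theta_{ij}$ be the smallest total number of edges in three disjoint paths from $i$ to $j$, with $\theta_{ij}=\infty$ if there are none. The next bound does not depend on the size of the graph or on its degrees.

\begin{theorem}\label{thm:high}
In zero field, suppose $\tau\equiv\max_i\sum_j|t_{ij}|<1/6$. Then $\JR_{ij}$ is defined for every pair, and
\begin{equation}
|\JR_{ij}-J_{ij}|\le(6\tau)^{\theta_{ij}} .
\end{equation}
If $\theta_{ij}<\infty$, the lowest-order term of $\JR_{ij}-J_{ij}$ in the variables $t_e$ is $4\sum_\Theta\prod_{e\in\Theta}t_e$. The sum runs over the unions $\Theta$ of three disjoint paths from $i$ to $j$ that have $\theta_{ij}$ edges.
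\end{theorem}

\begin{proof}
Allow complex $t_e$ with $\sum_y|t_{xy}|\le1/6$ for all $x$, and use the weights $\prod(1+t_{xy}s_xs_y)$. I claim that $Z\ne0$ and that $\sum_{y\ne x}|C_{xy}|\le1/4$ for all $x$. The proof is by induction on the number of edges.

Let $xk_1,\dots,xk_n$ be the edges at $x$. Let $G_l$ be the graph with $xk_l,\dots,xk_n$ deleted, so that $G_{n+1}=G$. Since $Z(G_{l+1})/Z(G_l)=1+t_{xk_l}C^{G_l}_{xk_l}$, the induction hypothesis gives $|Z(G)/Z(G_l)|\ge1-1/24$. Telescoping the product over the edges at $x$ gives, for $y\neq x$,
\[
C_{xy}=\sum_lt_{xk_l}\frac{Z(G_l)}{Z(G)}\,C^{G_l}_{k_ly}.
\]
Thus $\sum_{y\ne x}|C_{xy}|\le\frac16\cdot\frac{24}{23}\cdot\frac54<\frac14$, which proves the claim.

The Neumann series now gives $|K_{ij}|\le1/3$. The argument of $\atanh$ in Eq.~(\ref{eq:R}) therefore has modulus at most $4/5$. So the error $\mathcal D(t)=\JR_{ij}-J_{ij}$ is analytic, with $|\mathcal D|\le\frac12\atanh\frac45+\atanh\frac16<1$.

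Consider a monomial in the Taylor series of $\mathcal D$. Its coefficient does not change when the variables absent from it are set to zero. By Theorem \ref{thm:exact}, the coefficient vanishes unless the edges of the monomial contain three disjoint paths from $i$ to $j$. So $z\mapsto\mathcal D(zt/6\tau)$ is bounded by $1$ on the unit disc and vanishes to order at least $\theta_{ij}$ at the origin. The Schwarz lemma at $z=6\tau$ gives the bound. The monomials of degree $\theta_{ij}$ are the products $\prod_{e\in\Theta}t_e$. Their coefficient is $4$, by Eq.~(\ref{eq:theta}) and $g'(0)=1$.
\end{proof}

If the shortest loop through the edge $ij$ has length $\ell$, then $\theta_{ij}\ge2\ell-1$. For comparison, on a ring with $\lambda=\prod_et_e$, Theorem \ref{thm:exact} and Eq.~(\ref{eq:g2}) give
\[
\sinh2J^{\rm BA}_{ij}=\frac{1+\lambda}{1-\lambda}\,\sinh2J_{ij}.
\]
So the Bethe error contains the term $2t_{ij}\lambda$, of degree $\ell+1$. On a bulk edge of the square lattice with uniform coupling, the leading errors are $4t^5$ for BA and $4t^7$ for Eq.~(\ref{eq:R}).

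The SM formula is not exact even on a chain of three spins in zero field. For the two ends it returns $\atanh C_{ij}-C_{ij}/(1-C_{ij}^2)$ instead of zero.

\section{Ferromagnetic models at any temperature}
\label{sec:ferro}

In the ordered phase of a zero-field ferromagnet the measured magnetizations vanish, while those of the two pure states do not. The Bethe formula needs the latter. Eq.~(\ref{eq:R}) needs neither, and this is why it survives the transition.

A sequence of graphs $G_N$ on $N$ vertices is \emph{locally tree-like} if, for each $r$, only $o(N)$ of the balls $B_r(i)$ contain a loop. Random regular graphs are the standard example. To prevent a few pairs from giving infinite or undefined values, fix a number $J_{\max}$ and truncate the argument of $\atanh$ in Eq.~(\ref{eq:R}) to $[-\tanh2J_{\max},\tanh2J_{\max}]$. Call the result $\hat J_{ij}$, and put $\hat J_{ij}=0$ if $1-2K_{ij}S_{ij}=0$.

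\begin{theorem}\label{thm:ferro}
Fix $d$ and $0<J_-\le J_+\le J_{\max}<\infty$. Let $G_N$ be locally tree-like with degrees at most $d$. Take zero field and arbitrary couplings in $[J_-,J_+]$ on the edges. Then
\begin{equation}
\frac1N\sum_{i<j}(\hat J_{ij}-J_{ij})^2\longrightarrow0 .
\label{eq:cons}
\end{equation}
The same holds in probability if $K$ and $S$ are computed from $n_s$ independent samples, with $n_s/(N\ln N)\to\infty$.
\end{theorem}

There is no condition on the temperature, so the critical point is included, and the graphs need not be expanders. If the number of edges is proportional to $N$, Eq.~(\ref{eq:cons}) says that the relative error $\Delta_J$ used in Ref.~\onlinecite{RT} tends to zero.

\subsection{The limiting tree}

It is enough to prove the theorem along subsequences. By compactness we may assume that $G_N$, with its couplings and a uniform root, converges locally to a random rooted tree $(T,o)$ with couplings. Expectation over this tree is denoted by $\E$. It satisfies the mass transport principle \cite{AL}: $\E\sum_kF(o,k)=\E\sum_kF(k,o)$ for any non-negative measurable function $F$ of the tree and two of its vertices. From now on $c$ and $c'$ denote positive constants that depend only on $d$ and $J_\pm$.

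Let $\nu^+$ be the plus state on $T$. It is tail trivial, and its marginal on a finite subtree is an Ising model with the same couplings and with boundary fields. Let $\nu$ be the average of $\nu^+$ and its spin flip. Put $M_i=\nu^+(s_i)$ and $S^+_{ij}=\nu^+(s_is_j)$. Let $\Gamma_i$ and $\Gamma_e$ be the covariance matrices under $\nu^+$ of a single spin and of the two spins of an edge. Define
\begin{equation}
A=\sum_e\Gamma_e^{-1}-\sum_i(d_i-1)\Gamma_i^{-1},
\label{eq:A}
\end{equation}
where $d_i$ is the degree and each term is padded with zeros. Theorem \ref{thm:exact}, applied to the marginal on an edge, shows that Eq.~(\ref{eq:R}) evaluated at $(A_{ij},S^+_{ij})$ returns $J_{ij}$.

Two facts connect $G_N$ to this tree. They are proved in the Appendices.

\begin{lemma}\label{lem:local}
For each $r$, consider the ball $B_r(i)$ around a uniform vertex, its couplings, and the marginal of $P$ on it. Their joint law converges to that of $B_r(o)$, its couplings, and the marginal of $\nu$.
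\end{lemma}

Define a matrix $A_N$ on $G_N$ by Eq.~(\ref{eq:A}), computing each $\Gamma$ with the spins at distance greater than $n$ from the vertex or edge fixed to $+1$. For fixed $n$ its entries are continuous local functions of the couplings. On $T$ they tend to those of $A$ as $n\to\infty$. So we can let $n=n(N)\to\infty$ slowly enough that Lemma \ref{lem:local} holds jointly with the convergence of the entries of $A_N$ to those of $A$.

The symmetric matrices $A_N$ and $A$ have norm at most $c$, because each configuration of an edge has probability at least $c'$.

\begin{lemma}\label{lem:K}
We have $\|K\|\le c$, and $\|K-A_N\|_F^2=o(N)$ in the Frobenius norm.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ferro}]
For any $|S_{ij}|\le1$, the estimate $|\hat J_{ij}|$ is at most a constant times $|K_{ij}|$, with a constant that depends on $J_{\max}$. Since $A_N$ vanishes on non-adjacent pairs, these pairs contribute $o(N)$ to the sum, by Lemma \ref{lem:K}.

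On the edges, Lemmas \ref{lem:local} and \ref{lem:K} show that $(K_{ij},S_{ij},J_{ij})$ converges in empirical distribution to $(A_{ij},S^+_{ij},J_{ij})$. At such a point the truncated formula is continuous and returns $J_{ij}$. Since it is also bounded, the edges contribute $o(N)$ too.

For sampled data, let $v=(1,s_1,\dots,s_N)^T$. Then $\langle vv^T\rangle=\Sigma$ and $v^T\Sigma^{-1}v\le cN$. Let $\hat\Sigma$ be the empirical average of $vv^T$. By the matrix Chernoff bound \cite{Tropp}, for $0<\delta<1$,
\[
(1-\delta)\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma
\]
except with probability $2(N+1)e^{-\delta^2n_s/3cN}$. We can let $\delta\to0$ slowly enough that this probability tends to zero. The empirical $K$ then differs from the exact one by $o(1)$ in operator norm, and the empirical $S_{ij}$ differ by $o(1)$ uniformly. The argument above applies unchanged.
\end{proof}

\subsection{Comparison with the Bethe formula}

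Take $d$-regular locally tree-like graphs with uniform coupling $\beta$, and use the exact moments. By Lemma \ref{lem:K} and Eq.~(\ref{eq:g}), on all but $o(N)$ edges the Bethe estimate tends to the number $J_*$ given by
\begin{equation}
\sinh 2J_*=\frac{1}{\coth2\beta-S^+}.
\end{equation}
In the ordered phase, $(d-1)\tanh\beta>1$, the cavity fields of the plus state are positive, so $S^+>\tanh\beta$. Since $\coth2\beta-\tanh\beta=1/\sinh2\beta$, it follows that $J_*>\beta$. The TAP estimate $-K_{ij}$ tends to $\frac12\sinh2J_*$, which is larger still.

Both formulas thus keep a positive error as $N\to\infty$, while the error of the truncated rational formula vanishes.

\section{Conclusions}

The rational formula costs the same matrix inversion as the Bethe formula and uses one more number, the measured correlation of the pair. With it, loops in zero field are handled exactly as long as they do not create a third disjoint path. Ferromagnetic order on tree-like graphs of bounded degree is handled asymptotically, without identifying the states. Theorem \ref{thm:limit} shows that no pair formula is exact on a further edge of any graph, for all couplings in zero field or for all couplings and fields.

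These results concern the couplings only, and I have not compared the formulas numerically. When three disjoint paths are present, Eq.~(\ref{eq:R}) is an approximation and is not guaranteed to be defined. In particular it does not solve the problem, left open in Ref.~\onlinecite{RT}, of frustrated models in a field at low temperature. Theorem \ref{thm:limit} shows that an exact solution of that problem must use more of the correlation matrix than a pair formula does.

\appendix

\section{Local structure of the Gibbs measure}

This appendix proves Lemma \ref{lem:local}. For uniform couplings, this convergence was proved in Ref.~\onlinecite{MMS} for regular trees, and in Ref.~\onlinecite{BD} for general trees under a continuity hypothesis. I follow their plan of first matching the energies, and the first step is in the spirit of Ref.~\onlinecite{DM}. A full proof is included because the couplings here are not uniform.

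\emph{Step 1: positive field.} Multiply the couplings by $\alpha\in[1/2,1]$ and add a uniform field $\epsilon\in(0,1]$. The cavity equations on $T$ are
\begin{equation}
y_{k\to l}=\epsilon+\sum_{n\sim k,\;n\ne l}u_{n\to k},\qquad u_{n\to k}=f(y_{n\to k}),
\label{eq:cav}
\end{equation}
where $f(y)=\atanh(\tanh J\tanh y)$ and $J$ is the scaled coupling of the edge. Non-negative solutions lie in $[\epsilon,Y]$, with $Y=1+dJ_+$. On $[0,Y]$ we have
\[
f'(y)=\frac{\sinh2J}{\cosh2J+\cosh2y}\le1,\qquad -f''(y)\ge c'y .
\]
Hence $f$ is concave and $f(y)-yf'(y)\ge c'y^3$, after adjusting $c'$.

The non-negative solution is unique. Indeed, suppose two solutions had $\lambda=\inf y/\tilde y<1$. Concavity would give $y\ge\epsilon+\lambda(\tilde y-\epsilon)\ge[\lambda+(1-\lambda)\epsilon/Y]\,\tilde y$, a contradiction. So free and plus boundary conditions have the same limit. Its edge correlations are
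\[
S_{kl}=\frac{\tanh J+z_{kl}}{1+z_{kl}\tanh J},\qquad z_{kl}=\tanh y_{k\to l}\,\tanh y_{l\to k}.
\]

Put $\mathcal E(\alpha,\epsilon)=\frac12\E\sum_{e\ni o}J_eS_e$, where $J_e$ is the unscaled coupling. Let $\mathcal E_N(\alpha,\epsilon)=N^{-1}\sum_{kl}J_{kl}\langle s_ks_l\rangle$ be the same quantity on $G_N$, summed over edges. By Griffiths' inequality each correlation in $G_N$ lies between its free and plus values on a ball. Therefore $\mathcal E_N(\alpha,\epsilon)\to\mathcal E(\alpha,\epsilon)$.

\emph{Step 2: continuity in $\alpha$, uniformly in $\epsilon$.} I claim that
\begin{equation}
\mathcal E(1,\epsilon)-\mathcal E(\alpha,\epsilon)\le c\,(1-\alpha)^{1/4}.
\label{eq:holder}
\end{equation}
The linearization $L$ of Eq.~(\ref{eq:cav}) is a non-negative operator with $Ly\le y-\epsilon\le(1-\epsilon/Y)y$. So its Neumann series converges in $\ell^\infty$, and $y$ is continuously differentiable in $\alpha$ by the implicit function theorem.

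Let $p(i,k)$ be the product of the factors $f'(y)$ along the path from $k$ to $i$, with all messages directed toward $i$ and $p(i,i)=1$. Put $\chi_i=\sum_kp(i,k)$. Since $0\le\partial_\alpha f\le J_+$, the Neumann series gives $0\le\partial_\alpha y_{i\to j}\le c\chi_i$.

Let $w_k=\min_{l\sim k}y_{k\to l}$, with $w_k=0$ for an isolated vertex. We have
\[
u_{k\to l}\ge c'w_k^3+f'(y_{k\to l})\sum_{n\sim k,\;n\ne l}u_{n\to k}.
\]
Iterate this inequality, starting from $dJ_+\ge\sum_{k\sim i}u_{k\to i}$. Since $f'\le1$, the result is $\sum_kp(i,k)w_k^3\le c$ for every $i$.

By linear response on the tree, the covariance of $s_i$ and $s_k$ equals $p(i,k)$ times the variance of $s_i$. The variances are at least $c'$, so $p(i,k)\le c\,p(k,i)$. Mass transport now gives
\begin{equation}
\E[w_o^3\chi_o]\le c\,\E\sum_kw_o^3\,p(k,o)=c\,\E\sum_kw_k^3\,p(o,k)\le c^2 .
\label{eq:mtp}
\end{equation}

Next, $z_{kl}\le y_{k\to l}$. Also $z_{kl}\le u_{l\to k}/\tanh J\le c\,y_{k\to n}$ for every neighbor $n\ne l$ of $k$. Thus $z_{kl}\le c\min(w_k,w_l)$, and
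\[
0\le\partial_\alpha z_{kl}^4\le c\,(w_k^3\chi_k+w_l^3\chi_l).
\]
Sum over the edges at $o$, use Eq.~(\ref{eq:mtp}) with mass transport for the other endpoint, and integrate in $\alpha$. Since $z_e$ is non-negative and increasing,
\[
\E\sum_{e\ni o}[z_e(1)-z_e(\alpha)]^4\le\E\sum_{e\ni o}[z_e(1)^4-z_e(\alpha)^4]\le c\,(1-\alpha).
\]
As $S_e$ is Lipschitz in $z_e$ and $J$, H\"older's inequality gives Eq.~(\ref{eq:holder}).

\emph{Step 3: the energy in zero field.} The function $N^{-1}\ln Z$ is convex in $\alpha$, with derivative $\mathcal E_N$, and it is $1$-Lipschitz in $\epsilon$. Comparing difference quotients on $[\alpha,1]$ gives
\[
\mathcal E_N(1,0)\ge\mathcal E_N(\alpha,\epsilon)-\frac{2\epsilon}{1-\alpha}.
\]
Let $\mathcal E^+=\frac12\E\sum_{e\ni o}J_eS^+_e$. By Griffiths' inequality $\mathcal E(1,\epsilon)\ge\mathcal E^+$. Use Eq.~(\ref{eq:holder}) and let $N\to\infty$, $\epsilon\to0$ and $\alpha\to1$, in this order. We obtain $\liminf\mathcal E_N(1,0)\ge\mathcal E^+$.

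\emph{Step 4: all local correlations.} Return to $\alpha=1$ and $\epsilon=0$. For a root $i$, let $\langle\cdot\rangle'$ be the measure with the spins outside $B_n(i)$ fixed to $+1$. Write $s_X=\prod_{x\in X}s_x$ and $\delta_X=\langle s_X\rangle'-\langle s_X\rangle\ge0$. Call a non-negative quantity small if its average over $i$ tends to zero when $N\to\infty$ and then $n\to\infty$.

By Step 3, $\sum_{e\ni i}\delta_e$ is small. The same holds for the sum over the edges of $B_r(i)$, because $B_n(i)\supset B_{n-r}(k)$ for $k\in B_r(i)$, and the plus correlations decrease with the volume.

Lebowitz's inequality \cite{Leb} applies to two ferromagnets with non-negative fields, the primed one having the larger parameters. It states that
\[
\delta_X\ge\big|\langle s_Xs_e\rangle'\langle s_e\rangle-\langle s_Xs_e\rangle\langle s_e\rangle'\big| .
\]
Since $\langle s_e\rangle\ge\tanh J_-$, it implies $\delta_{X\triangle e}\tanh J_-\le\delta_X+\delta_e$. Every even subset of $B_r(i)$ is a symmetric difference of edges of the ball. So the sum of $\delta_X$ over these subsets is small.

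In the same order of limits, the primed even correlations converge jointly with the ball to those of $\nu^+$, which equal those of $\nu$. The odd correlations vanish under both $P$ and $\nu$. This proves Lemma \ref{lem:local}.

\section{The inverse correlation matrix on tree-like graphs}

This appendix proves Lemma \ref{lem:K}. Color $G_N$ properly with $d+1$ colors. Given all the other spins, those of one color are independent, with variances at least $\cosh^{-2}(dJ_+)$. Hence $C\succeq(d+1)^{-1}\cosh^{-2}(dJ_+)$, and $\|K\|\le c$.

\emph{Step 1: the tree.} On a finite tree with fields, the inverse covariance matrix is given by Eq.~(\ref{eq:A}). This follows by applying Lemma \ref{lem:cut} repeatedly with $W=\{0,k\}$. Apply it to the marginals of $\nu^+$ on large finite subtrees. The functions $\phi_i=\sum_kA_{ik}(s_k-M_k)$ then satisfy
\begin{equation}
\nu^+(\phi_is_x)=\delta_{ix},\qquad\nu^+(\phi_i\phi_j)=A_{ij}.
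\label{eq:dual}
\end{equation}

In particular $A$ is injective on $\ell^2(T)$. Indeed, for $\psi\in\ell^2$ the series $\sum_j\psi_j\phi_j$ converges in $L^2(\nu^+)$. Its squared norm is $\psi^TA\psi$, and its correlation with $s_x$ is $\psi_x$. So $A\psi=0$ forces $\psi=0$.

For $r\ge2$, let $\rho_r$ be the conditional expectation of $\phi_o$ under $\nu^+$, given the spins at distance at least $r$ from $o$. By tail triviality and backward martingale convergence, $\omega_r\equiv\E\,\nu^+(\rho_r^2)\to0$.

\emph{Step 2: negligible operators.} I use the following notions, familiar from the spectral theory of matrix sequences \cite{GSC}. A sequence of operators $X_N$ is \emph{negligible} if, for each $\delta>0$, only $o(N)$ singular values exceed $\delta$. It is \emph{tight} if for each $\delta>0$ there is an $L$ such that, for large $N$, at most $\delta N$ singular values exceed $L$. Write $X\approx X'$ when $X-X'$ is negligible.

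By Ky Fan's singular value inequalities, both classes are closed under sums and products, and negligible times tight is negligible. If $\|X\|_F^2$ is $o(N)$ then $X$ is negligible, and if it is $O(N)$ then $X$ is tight. A negligible $N\times N$ matrix of bounded norm has $\|X\|_F^2=o(N)$. So it is enough to prove $K\approx A_N$.

Let $\Phi:\mathbb R^N\to L^2(P)$ send the basis vector $e_x$ to $s_x$. Then $\Phi^*\Phi=C$ and $\|\Phi\|_F^2=N$, so $\Phi$ is tight. Put $\lambda_i=\Phi A_Ne_i$. Let $\gamma_i^r$ be the conditional expectation of $\lambda_i$ given the spins at distance at least $r$ from $i$, and let $\Psi_r$ send $e_i$ to $\gamma^r_i$.

By the Markov property, $\gamma_i^r$ is an odd function of the spins in $B_r(i)$, determined by the couplings and the entries of $A_N$ there. The corresponding functions on $T$ are, under $\nu^+$,
\[
\lambda_i=\eta_i+\phi_i,\qquad\gamma^r_o=\eta_o+\rho_r,\qquad\text{where }\ \eta_i=\sum_kA_{ik}M_k .
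\]

\emph{Step 3: a local identity.} Consider the matrix $R_r=(\Phi A_N-\Psi_r)^*\Phi A_N-A_N$. Its entries are $\langle(\lambda_i-\gamma_i^r)\lambda_j\rangle-(A_N)_{ij}$. They vanish when $i$ and $j$ are at distance greater than $r$, and they involve only even local observables. By Lemma \ref{lem:local} and Eq.~(\ref{eq:dual}),
\begin{equation}
\lim_N\frac1N\|R_r\|_F^2=\E\sum_j\nu^+(\rho_r\phi_j)^2\le c\,\omega_r .
\label{eq:Rr}
\end{equation}
The last step is Bessel's inequality for the family $\phi_j$, whose Gram matrix $A$ has norm at most $c$.

\emph{Step 4: the sign of the state is nearly linear in the spins.} For $n\geq r$, define
\[
V_i^{r,n}=\min_q\Big[\Big\langle\Big(\gamma_i^r-\sum_xq_xs_x\Big)^2\Big\rangle+\sum_xq_x^2\Big],
\]
where $q$ is supported in $B_n(i)$. This is a bounded continuous function of the local data in Lemma \ref{lem:local} and of the entries of $A_N$. Its average over $i$ therefore converges to $\E V_o^{r,n}$. On the tree it can be computed with $\nu^+$, because the observable is even. I claim that, almost surely,
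\begin{equation}
\lim_{n\to\infty}V_o^{r,n}\le\nu^+(\rho_r^2).
\label{eq:V}
\end{equation}

If $\eta_o=0$, take $q=0$. Otherwise $T$ is infinite, and the set $\{x:M_x>\delta\}$ is non-empty for some rational $\delta>0$. This set is almost surely infinite. If it were finite, each vertex could spread unit mass uniformly over it, and its members would receive infinite mass, contradicting mass transport.

By tail triviality, the covariance of a fixed spin with distant spins tends to zero. So for any $k$ we can choose $k$ vertices of the set whose pairwise covariances are at most $1/k$ in modulus. Put $q_x=\eta_o/(kM_x)$ on them. Then $\sum_xq_xs_x$ has mean $\eta_o$, while its variance and $\sum_xq_x^2$ are both $O(1/k\delta^2)$. Letting $k\to\infty$ proves Eq.~(\ref{eq:V}).

For each $r$, choose $n$ with $\E V_o^{r,n}\le\omega_r+1/r$. Then let $r=r(N)\to\infty$ slowly, and let $Q$ be the matrix whose columns are the minimizers $q$. Together with Eq.~(\ref{eq:Rr}), this gives
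\[
\|\Psi_r-\Phi Q\|_F^2+\|Q\|_F^2+\|R_r\|_F^2=o(N).
\]
Hence $\Psi_r\approx\Phi Q\approx0$. Since $R_r\approx0$, we conclude that $A_NCA_N\approx A_N$.

\emph{Step 5: cancelling $A_N$.} The moments of the empirical spectral distribution of $A_N$ are averages of local quantities. So this distribution converges to the expected spectral measure of $A$ at $o$. By Step 1, that measure has no atom at zero.

The pseudo-inverse $A_N^\dagger$ is therefore tight, and $1-A_N^\dagger A_N$ has rank $o(N)$. Multiplying $A_NCA_N\approx A_N$ on the left by $A_N^\dagger$ gives $CA_N\approx1$. Multiplying by the bounded matrix $K$ gives $A_N\approx K$. This proves Lemma \ref{lem:K}.

\end{document}
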